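# What Wider Rounds Can Buy: The Round–Bandwidth Trade-off in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods for smooth non-convex objectives need about $\Gamma=L\Delta/\varepsilon^2$ rounds to reach gradient norm $\varepsilon$ under arbitrary heterogeneity. We ask how many rounds can be saved by doing more within each one. Let the dimension satisfy $d\ge\log(N\Gamma)$, where $N$ is the number of clients. If the clients evaluate the objective at $K$ shared points per round, the optimal number of rounds is
$$1+\frac{\sqrt\Gamma}{K^{1/d}}+\frac{\Gamma}{K^{3/d}},$$
up to a factor polylogarithmic in $K^{1/d}$. A new algorithm attains this rate. We then consider arbitrary protocols, in which each client knows its whole objective, computes without limit, and sends $B$ bits per round. The same upper bound holds with $B$ in place of $K$, and the lower bound holds with exponent $7/2$ in place of $3$. In particular, $\Theta(\Gamma)$ rounds are optimal for every message length from one model-sized vector up to $2^{O(d)}$ bits.

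## 1 Introduction

Much of federated optimization tries to replace synchronization by work within a round. Local-update methods spend that work on separate client trajectories. CTP-FL (Liu, 2026) spends it on $K$ query points common to all clients. Its guarantee, like that of FedAvg-M (Cheng et al., 2024), is
$$\|\nabla F\|^2\lesssim \sqrt{\frac{L\Delta\,\sigma_{\rm noise}^2}{NKR}}+\frac{L\Delta}{R}$$
after $R$ rounds. The second term does not improve with $K$. Liu closes by asking when probing away from the current model helps. We study this question for every placement of the probes, and then for every use of a communication round.

**Where do existing lower bounds stop?** Oracle lower bounds restrict what a client can learn about its own function. They do not cover a client that solves local problems globally and sends an arbitrary summary. Bounds on the total number of queries or bits have another weakness: dividing them by the budget of one round gives little when rounds are wide.

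**What can a wide round buy?** Write $\lambda=K^{1/d}$. Grid search around the current model saves a factor $\lambda^2$ over gradient descent. We show that more is possible. Up to logarithms, the best squared gradient norm after $R$ rounds is
$$\frac{L\Delta}{R^2\lambda^2}+\frac{L\Delta}{R\lambda^3}.$$
Thus the error decays at an accelerated rate for the first $\lambda$ rounds, and the eventual saving is $\lambda^3$.

**Guarantee and scope.** The upper bound assumes noiseless evaluations and full participation. It describes what is possible in principle, and its query count is impractical in large dimension. The lower bounds hold without noise, so they also cover any noise budget. For arbitrary protocols, the exponent is determined only to lie between $3$ and $7/2$.

The contributions are:

- an algorithm using $O\big((1+\sqrt\Gamma/\lambda+\Gamma/\lambda^3)\log^3(2\lambda)\big)$ rounds;
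- a matching lower bound, up to the logarithm, for all randomized shared-query methods;
- an unconditional lower bound for communication protocols, showing that saving a factor $s$ in rounds requires messages of $\Omega(s)^{2d/7}$ bits.

## 2 Related Work

**Lower bounds for distributed optimization.** Tsitsiklis and Luo (1987) introduced the communication complexity of optimization. The multi-round bounds of Arjevani and Shamir (2015) and Patel et al. (2022) impose span or support restrictions on the algorithm. Korhonen and Alistarh (2021) bound total bits for quadratic objectives. Babichenko, Dobzinski and Nisan (2019) and Babichenko and Rubinstein (2020) prove communication hardness for local search and potential games. These results do not give a round–bandwidth trade-off for smooth stationarity.

**Parallel and low-dimensional stationarity.** Carmon et al. (2020) prove that $\Omega(\Gamma)$ queries are needed in high dimension. Bubeck and Mikulincer (2020) give few-round algorithms on the cube. Zhou et al. (2025) study few-round search in constant dimension, and show that polynomial parallelism does not help when $d$ is polynomial in $1/\varepsilon$. Zhou, Liu and Suzuki (2026) prove the sequential bound $\Omega(\Gamma)$ for $d\ge7$. Ou, Paudice and Wang (2026) obtain it up to logarithms for $d\ge6$. With $K$ queries per round, these last two results imply about $\Gamma/K$ rounds.

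**Ideas used here.** Our hard objectives use a clock coordinate, a hidden channel and nested platforms, following Zhou, Liu and Suzuki, who build on Vavasis (1993). Ou, Paudice and Wang stress the need to hide a platform's exit. Their algorithms also use the dichotomy between low points that cluster and low points that sampling can find; such sampling goes back to Aldous (1983). Our final polishing step is a recursive regularization in the spirit of Allen-Zhu (2018). The communication argument draws on pointer chasing (Nisan and Wigderson, 1993), the nearly equal inputs of the gap-$\ell_\infty$ problem (Bar-Yossef et al., 2004), and Matérn's hard-core thinning.

## 3 The Proposed Algorithm

### 3.1 Problem Setup

There are $N\ge2$ clients, and $F=\frac1N\sum_iF_i$ on $\mathbb R^d$. The goal is to output $x$ with $\|\nabla F(x)\|\le\varepsilon$, with probability at least $2/3$ on every instance. We consider two models.

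- A **shared-query method** chooses $K$ points in each round, using earlier answers and randomness. It receives $F$ and $\nabla F$ at all of them.
- In a **protocol**, all clients simultaneously broadcast $B$ bits in each round. Client $i$'s message is any measurable function of $F_i$, shared randomness and earlier messages. The output is a function of the transcript and the randomness.

Let $R_{\rm qry}(K)$ and $R_{\rm com}(B)$ be the least numbers of rounds needed. Throughout, $c$ and $C$ denote positive absolute constants, and $\mathbb B(x,\ell)$ is a closed Euclidean ball.

### 3.2 From a Shared Path to Shared Nets

Rescale so that $L=\varepsilon=1$ and $\Delta=\Gamma$. Let $r\ge512$ be a power of two and put $\sigma_0=r/512$. Let $\rho_{\max}$ be the largest power of two not exceeding $\max\{\sigma_0,\min\{r\sigma_0,\sqrt\Gamma\}\}$. A *scale* is a power of two in $[\sigma_0,\rho_{\max}]$.

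For each power of two $\sigma\in[1/32,\rho_{\max}]$, fix a maximal $\sigma$-separated set $\mathcal N_\sigma\subset\mathbb R^d$.Ing greedily from coarse to fine, arrange that $0\in\mathcal N_\sigma\subset\mathcal N_{\sigma/2}$. A ball of radius $\ell$ contains at most $(1+2\ell/\sigma)^d$ points of $\mathcal N_\sigma$. The algorithm queries only function values on these nets.

### 3.3 Refine-and-Scout Descent

**Refine$(x,\rho)$.**

1. Set $g=F+\|\cdot-x\|^2/(4r\rho)$, $z=x$ and $\sigma=\rho$. The candidates are $\mathcal N_\rho\cap\mathbb B(x,(r+2)\rho)$.
2. Query the candidates. Replace $z$ by the minimizer of $g$ among them and $z$. If $\sigma=\sigma_0$, return $z$.
3. Call a candidate active if its $g$-value is at most $g(z)+4\sigma^2$. If more than $r^d$ are active, *abort at scale $\sigma$*.
4. The new candidates are the points of $\mathcal N_{\sigma/2}$ within $3\sigma$ of an active point. Halve $\sigma$ and go to step 2.

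**Polish$(g_0,z_0)$.** For $j=1,2,\dots$, set $\sigma_j=2^{-j}\sigma_0$ and $g_j=g_{j-1}+64r^{-2}\|\cdot-z_{j-1}\|^2$. Let $z_j$ minimize $g_j$ on $\mathcal N_{\sigma_j}\cap\mathbb B(z_{j-1},r\sigma_j)$. Output $z_j$ when $\sigma_j=1/32$.

**Algorithm 1.** Start at $x_0=0$. In phase $k$:

1. Run Refine$(x_k,\rho)$ for all scales $\rho$ in parallel.
2. For each scale $\sigma$, query $(70r)^d$ independent uniform *scouts* from $\mathcal N_\sigma\cap\mathbb B(x_k,3r^2\sigma)$.
3. Let $\rho_k$ be the largest scale whose run returned, with objective $g$ and result $z$. The run at $\sigma_0$ always returns.
4. If $\|z-x_k\|<r\rho_k/2$, output Polish$(g,z)$.
5. Otherwise, let $x_{k+1}$ minimize $F(y)+\|y-x_k\|/16$ over the points queried in this phase.

### 3.4 Why an Aborted Search Is Useful

Refinement aborts only near a large set of low points. Scouts can find such a set from far away. The algorithm therefore cannot encounter these sets repeatedly at steadily decreasing heights, because an earlier scout would have jumped to one of the later sets. Appendix A turns this observation into a count of slow phases.

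## 4 Theoretical Analysis

**Assumption 4.1 (Smoothness and gap).** Each $\nabla F_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 4.2 (Dimension).** $\Gamma=L\Delta/\varepsilon^2\ge2$ and $d\ge\max\{2,\log(N\Gamma)\}$.

**Theorem 4.3 (Upper bound).** Under these assumptions, for $K\ge1$ and $\lambda=K^{1/d}$,
$$\boxed{R_{\rm qry}(K)\le C\Big(1+\frac{\sqrt\Gamma}{\lambda}+\frac{\Gamma}{\lambda^3}\Big)\log^3(2\lambda).}$$
The same bound holds for $R_{\rm com}(B)$ with $\lambda=B^{1/d}$, provided $B\ge Cd\log(N\Gamma d)$.

**Theorem 4.4 (Shared-query lower bound).** Under the same assumptions, with $\lambda=K^{1/d}$,
$$\boxed{R_{\rm qry}(K)+1\ge c\Big(\frac{\sqrt\Gamma}{\lambda}+\frac{\Gamma}{\lambda^3}\Big).}$$

**Theorem 4.5 (Lower bound for arbitrary protocols).** Under the same assumptions, for $B\ge1$ and $\lambda=B^{1/d}$,
$$\boxed{R_{\rm com}(B)+1\ge c\Big(\frac{\sqrt\Gamma}{\lambda}+\frac{\Gamma}{\lambda^{7/2}}\Big).}$$

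Appendix A proves Theorem 4.3. Appendix B constructs the hard objectives, and Appendices C and D prove the lower bounds.

**Scope for arbitrary protocols.** Theorems 4.3 and 4.5 match in two ranges.

- For $Cd\log(N\Gamma d)\le B\le2^{O(d)}$, we have $R_{\rm com}(B)+1=\Theta(\Gamma)$. No local solver, compression scheme or exchange of Hessians improves the worst-case order $L\Delta/R$ in this range.
- For $\lambda\ge\Gamma^{1/4}$, the complexity is $1+\sqrt\Gamma/\lambda$, up to the factor $\log^3(2\lambda)$.

Between these ranges, a factor of at most $O(\sqrt\lambda\log^3(2\lambda))$ remains.

## 5 Conclusion

The worth of a round is governed by the $d$-th root of its width. For shared queries we determined the trade-off up to logarithms. For unrestricted protocols, the round count of gradient descent remains optimal even with exponentially long messages. We leave open whether $7/2$ can be replaced by $3$ in Theorem 4.5, and whether the logarithm in Theorem 4.3 is needed.

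## References

- Aldous (1983). Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*
- Allen-Zhu (2018). How to make the gradients small stochastically. *NeurIPS*.
- Arjevani, Shamir (2015). Communication complexity of distributed convex learning and optimization. *NeurIPS*.
- Babichenko, Dobzinski, Nisan (2019). The communication complexity of local search. *STOC*.
- Babichenko, Rubinstein (2020). Communication complexity of Nash equilibrium in potential games. arXiv:2011.06660.
- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Bubeck, Mikulincer (2020). How to trap a gradient flow. *COLT*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cheng, Huang, Wu, Yuan (2024). Momentum benefits non-iid federated learning simply and provably. *ICLR*.
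- Korhonen, Alistarh (2021). Towards tight communication lower bounds for distributed optimisation. *NeurIPS*.
- Liu (2026). CTP-FL: Common-trajectory gradient prediction for federated learning. arXiv preprint.
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Ou, Paudice, Wang (2026). Finding stationary points in fixed dimension. arXiv:2612.42959.
- Patel, Wang, Woodworth, Bullins, Srebro (2022). Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*.
- Tsitsiklis, Luo (1987). Communication complexity of convex optimization. *J. Complexity*.
- Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- Zhou, Han, Takeda, Sugiyama (2025). The adaptive complexity of finding a stationary point. *COLT*.
- Zhou, Liu, Suzuki (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

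## A Convergence Analysis of Algorithm 1

All objectives $g$ and $g_j$ used by the algorithm are $2$-smooth. For any such $g$ and any $y$, there is a *representative* $y_\sigma\in\mathcal N_\sigma$ with
$$\|y_\sigma-y\|\le2\sigma,\qquad g(y_\sigma)\le g(y)+4\sigma^2.\tag{1}$$
Indeed, take a net point within $\sigma$ of $y-\sigma\nabla g(y)/\|\nabla g(y)\|$, or of $y$ if the gradient vanishes. The linear Taylor term is then nonpositive.

**Lemma A.1 (Refinement).** If Refine$(x,\rho)$ returns $z$, then
$$g(z)\le g(x),\qquad g(z)\le\min_{\mathbb B(x,r\rho)}g+4\sigma_0^2.$$
If it aborts at $\sigma$, then more than $r^d$ points of $\mathcal N_\sigma\cap\mathbb B(x,2r\rho)$ satisfy $F\le F(x)+4\sigma^2$.

*Proof.* The value $g(z)$ never increases. Let $y$ minimize $g$ on $\mathbb B(x,r\rho)$. Its representative $y_\rho$ is an initial candidate. While $g(z)>g(y)$, (1) makes $y_\sigma$ active and $y_{\sigma/2}$ a candidate. This proves the first claim. For the second, all candidates lie within $(r+8)\rho$ of $x$, and active ones satisfy $F\le g\le F(x)+4\sigma^2$. ∎

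**Lemma A.2 (Termination).** The output of Algorithm 1 has gradient norm at most $1$.

*Proof.* We show by induction that
$$g_j(z_j)\le\min_{\mathbb B(z_j,r\sigma_j/2)}g_j+4\sigma_j^2.\tag{2}$$
For $j=0$, use Lemma A.1 and the stopping condition.

For $j\ge1$, let $\mathbb B_j=\mathbb B(z_{j-1},r\sigma_j)$. Suppose $y\in\mathbb B_j$ and $g_j(y)\le g_j(z_{j-1})$. The induction hypothesis gives $64r^{-2}\|y-z_{j-1}\|^2\le16\sigma_j^2$, so $\|y-z_{j-1}\|\le r\sigma_j/2$. This applies both to $z_j$ and to the minimizer of $g_j$ on $\mathbb B_j$. Hence $\mathbb B_{j+1}\subset\mathbb B_j$, and the minimizer's representative lies in $\mathbb B_j$. This proves (2).

A gradient step of length $2\sigma_j$ in (2) gives $\|\nabla g_j(z_j)\|\le4\sigma_j$, which equals $1/8$ at the end. The output lies in every $\mathbb B_j$ and in $\mathbb B(x_k,r\rho_k)$. There the penalties contribute a gradient of norm at most $1/2+\sum_{j\ge1}128\sigma_j/r\le3/4$. ∎

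**Proof of Theorem 4.3.** If $\lambda$ is at most a large constant, use gradient descent. Otherwise take $r$ to be a power of two of order $\min\{c\lambda,512+\sqrt\Gamma\}$. Each round makes at most $(Cr)^d\le K$ queries. Each phase, and Polish, takes $O(\log r)$ rounds.

*Potential.* Put $s_k=\sum_{i<k}\|x_{i+1}-x_i\|$ and $\Phi_k=F(x_k)+s_k/16$. In a nonfinal phase, $g(z)\le g(x_k)$ and $\|z-x_k\|\ge r\rho_k/2$ imply $F(z)\le F(x_k)-\|z-x_k\|/8$. Therefore
$$\Phi_{k+1}\le\Phi_k-r\rho_k/32.\tag{3}$$
The total decrease of $\Phi$ is at most $\Gamma$, and $s_k\le16\Gamma$. At most $32\Gamma/(r\rho_{\max})$ nonfinal phases have $\rho_k=\rho_{\max}$.

*Scouts.* In phase $i$, rank the points of $\mathcal N_\sigma\cap\mathbb B(x_i,3r^2\sigma)$ by $F+\|\cdot-x_i\|/16$. There are at most $(7r^2)^d$ of them. Given the past, the scouts miss the best $r^d$ with probability at most $\exp(-10^d)$. By (3), Assumption 4.2 and a union bound, no such miss occurs with probability at least $2/3$. Assume this event.

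*Slow phases.* A nonfinal phase $k$ has type $(\rho,\sigma)$ if $\rho_k=\rho<\rho_{\max}$ and the run at $2\rho$ aborts at $\sigma$. Then $\sigma\le2\rho$. Lemma A.1 gives $r^d$ points of $\mathcal N_\sigma$ within $4r\rho\le2r^2\sigma$ of $x_k$, all with $F\le F(x_k)+4\sigma^2$.

If $i<k$ and $s_k-s_i\le r^2\sigma$, these points were in the scouting ball of phase $i$. The triangle inequality gives
$$\Phi_{i+1}\le\Phi_k+4\sigma^2+r\rho/4.$$
By (3), any interval of $s$-values of length $r^2\sigma$ therefore contains at most $10+128\sigma^2/(r\rho)$ phases of this type. The number of phases of all types is at most
$$\sum_\sigma\sum_{\rho\ge\sigma/2}\Big(1+\frac{16\Gamma}{r^2\sigma}\Big)\Big(10+\frac{128\sigma^2}{r\rho}\Big)\le C\Big(\log^2r+\frac{\rho_{\max}}r+\frac{\Gamma\log r}{r^3}\Big).$$
The definition of $\rho_{\max}$ now gives the query bound.

*Finite messages.* Every query has norm at most $C\Gamma^C$, and $\|\nabla F(0)\|\le\sqrt{2\Gamma}$. Each client rounds $F_i(y)-F_i(0)$ to an integer multiple of a small constant. The sum of these integers lies in a known interval of length $CN\Gamma^C$. Residues of $O(\log(N\Gamma))$ bits per value therefore determine the sum.

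All queries lie in a fixed set of constant separation. On that set, the decoded values are exact values of $F-F(0)$ plus disjoint small smooth bumps. With sufficiently fine constant precision, this perturbed function is $2$-smooth, has gap at most $2\Gamma$, and has gradient within $1/2$ of $\nabla F$. Run the algorithm on it with target accuracy $1/2$.

For bounded $\lambda$, send gradient coordinates in the same way, at precision $1/(10\sqrt d)$. ∎

## B The Hard Objectives

We construct $C$-smooth functions and use a constant target accuracy. After rescaling, it suffices that their initial gap be at most $c\Gamma$.

### B.1 Wells

Write points as $(\tau,y)\in\mathbb R\times\mathbb R^p$, where $p=d-1$, and call $\tau$ time. Let $S(u)=10u^3-15u^4+6u^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Put $H(u)=S(2-2u)$. Then $S'\le2$ and $|H'|\ge\min\{H,1-H\}$.

A *well* is a function
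$$\omega(\tau)\,h(\tau,y),\qquad h=H\big(\|y-\gamma(\tau)\|/\rho(\tau)\big),$$
with depth $\omega\ge0$, center $\gamma$ and radius $\rho$. At each time its *support* is $\mathbb B(\gamma,\rho)$ and its *floor* is $\mathbb B(\gamma,\rho/2)$. Our objectives are
$$f=f_0-\sum\text{wells},\qquad f_0=\int_0^\tau(2S-1)+\delta\sqrt{1+\|y\|^2}.$$
One well is called the *lead*.

**Lemma B.1 (No spurious stationary points).** Suppose that at a time $\tau\ge1$:

1. Any two wells are concentric, or have disjoint supports, or one is supported in the other's floor.
2. All centers and radii change at speed at most $1$.
3. The lead satisfies $2\le\omega'\le C_0\omega/\rho$.
4. The function $E=-\sum_{w\ne\text{lead}}\omega_w'h_w$ is nonnegative, and equals $\omega'-2$ on the lead's support.

If $\delta=1/(2C_0+6)$, then $\|\nabla f(\tau,y)\|\ge\delta$ for every $y$.

*Proof.* First omit the $\delta$-term from $f$. At any point, the wells with $H'\ne0$ are concentric. Their spatial gradients are therefore aligned, and
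$$G:=\|\nabla_yf\|=\sum_w\omega_w|H'_w|/\rho_w.$$
Writing $\omega,h$ for the lead, $\partial_\tau f$ is within $2G$ of $1-\omega'h+E$. Also $\omega'\min\{h,1-h\}\le C_0G$.

If $h\le1/2$, then $\partial_\tau f\ge1-(C_0+2)G$. If $h>1/2$, condition 4 gives $\partial_\tau f\le-1+(C_0+2)G$. Either way, the gradient norm is at least $1/(C_0+3)=2\delta$. The omitted term changes it by at most $\delta$. ∎

### B.2 Tours

Let $r=q^2$, where $q$ is a sufficiently large integer. Choose maximal $10$-separated sets
$$Z\subset\mathbb B(0,r/10),\qquad Z'\subset\mathbb B(0,q/10).$$
Their sizes satisfy $(r/100)^p\le n:=|Z|\le r^p$ and $(q/100)^p\le n':=|Z'|\le q^p$. For a multiple $\rho_0$ of $r$, define
$$D=\rho_0^2,\qquad D_j=(2r)^jD\ \ (j\ge0),\qquad P_j=r^{j-2}D,\quad\rho_j=P_j/r\ \ (j\ge1).$$

The following schedule specifies how the wells depend on $\tau$. All draws are independent and uniform. Each operation interpolates linearly between its initial and final parameters, with time profile $S$. It lasts $r\rho_0$ at level $0$ and $P_{j+1}$ at level $j\ge1$. Every move is preceded by a pause of equal length. The lead deepens at rate $2$ throughout, in addition to any depth transferred to it.

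**Tour$_0(o)$.** Repeat $\rho_0/r$ times: draw $u\in Z$ and move the lead to $o+\rho_0u$.

**Tour$_j(o)$, for $j\ge1$.** The lead enters with radius $\rho_j$. Repeat $2r$ times:

1. Draw $z\in Z$ and move to the *station* $o'=o+P_jz$.
2. Split the lead into two wells with the same center and radius. The lead keeps depth $\rho_j$, and a *platform* takes the rest. This relabeling does not change $f$. Resize the platform to radius $P_j$ and the lead to radius $\rho_{j-1}$.
3. Perform Tour$_{j-1}(o')$.
4. Draw $e\in Z$ and move to $o'+\rho_je$. Resize the lead to $\rho_j$. Then transfer the platform's whole depth to the lead.
5. Draw $z',e'\in Z$ and move to $o+P_jz'+\rho_je'$.

Choose a top level $J$. Initially the lead has center $0$, radius $\rho_J$ and depth $2\int_0^\tau S$. At time $\rho_J$, start Tour$_J(0)$. If $J\ge1$, this top tour may have any number of repetitions from $1$ to $2r$. When it ends, at time $\tau_*$, reduce $\omega'$ to zero over one unit of time and freeze the lead. Only the centers of the wells are random.

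We use three instances.

- **I.** $J=0$, with any $\rho_0$.
- **II.** $J\ge1$ and $\rho_0=r^{5/2}$.
- **III.** $J\ge1$ and $\rho_0=r^2$, with level one modified as follows.

In III, redefine $\rho_1=q^5$. Thus $\rho_0=q^4$, $P_1=q^6$ and $P_2=D=q^8$. Draw level-one stations uniformly from the ball $\mathbb B(o,P_2/10)$. Replace steps 4 and 5 at level one by:

- **(a)** Draw $a,b\in Z'$ and move the lead to $o'+\rho_1a+\rho_0b$.
- **(b)** Create a *shard* of radius $3\rho_1$ at $o'+\rho_1a'$ for every $a'\in Z'$. Empty the platform while deepening every shard at the same rate.
- **(c)** Simultaneously move each shard $a'$ to $o'+P_1a'$.
- **(d)** Repeat $r$ times, with moves of duration $P_1$: each shard independently draws $u\in Z'$ and moves to $o'+P_1a'+\rho_1u$.
- **(e)** Resize the lead to $\rho_1$. Then empty all shards while transferring their common depth to the lead.

During (c) and (d), the lead moves with shard $a$ and keeps its offset $\rho_0b$.

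**Lemma B.2 (Regularity).** In each instance, $f$ is $C$-smooth and has initial gap at most $C\tau_*$. If $\|\nabla f(\tau,y)\|<\delta/2$, then $\tau\ge\tau_*$ and $y$ lies in the lead's final support. The number of level-zero tours is $\Theta(\tau_*/D)$.

*Proof.* Let $t_j$ be the duration of a full level-$j$ tour. Then $t_0=2D$ and $t_j=2r(t_{j-1}+O(P_{j+1}))$. Since $P_{j+1}/D_{j-1}=2^{1-j}$, we get $D_j\le t_j\le CD_j$. This gives the count of tours.

A level-$j$ platform or shard has depth at most $CD_j$. The same holds for the lead at radius $\rho_j$. While it is resized between $\rho_{j-1}$ and $\rho_j$, its depth is at most $CD_{j-1}$. In II, $D_j/\rho_j^2=2^jr^{1-j}$ for $j\ge1$. In III, this ratio is $2$ for $j=1$ and $2^jr^{2-j}$ for $j\ge2$. Hence
$$\sum_{j\le J}D_j/\rho_j^2\le C.\tag{4}$$

Centers and radii have speed at most $1$ and acceleration at most $C/\rho$. Depth transfers last at least as long as the radii involved. Differentiating twice bounds the lead's Hessian by $C$, and that of a level-$j$ platform or shard by $CD_j/\rho_j^2$. At any time there is at most one platform per level, and the shards are disjoint. Thus (4) proves smoothness. The total depth at any point is at most $C\tau_*$, which bounds the gap.

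We next verify Lemma B.1 during the tour. In II and III, the wells of Tour$_j(o)$ stay in $\mathbb B(o,P_{j+1}/2)$, the floor of the enclosing platform when there is one. A new platform is concentric with the lead until it is fully grown. Shards are disjoint, start inside their platform's floor, and carry the lead inside the floor of shard $a$. These facts give conditions 1 and 4.

The lead always has $\omega\ge\rho$, which gives condition 3 when $\omega'=2$. During a level-$j$ transfer to the lead, $\omega\ge D_{j-1}$. Therefore
$$\omega'\le2+CD_j/P_{j+1}\le C2^jr\le C\omega/\rho_j.$$

For $\tau\le\rho_J$, either $\|y\|\le1$ and $\partial_\tau f=-1$, or the radial derivative is at least $\delta/\sqrt2$. For $\tau\ge\tau_*$, we have $\partial_\tau f=1$ outside the lead's support. ∎

### B.3 Choice of Parameters

In both lower bounds, take a square $r$ of order $A\lambda$, where $A$ is a large absolute constant.

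If $\Gamma\ge Cr^2$, instance I can have $\rho_0=\Theta(\sqrt\Gamma)$ and $\Theta(\sqrt\Gamma/r)$ moves. Otherwise both lower bounds are trivial.

If $\Gamma\ge CD$, the top level and its repetitions can be chosen so that $\tau_*=\Theta(\Gamma)$, with a sufficiently small constant. Instance II then has $\Omega(\Gamma/r^{7/2})$ moves, and instance III has $\Theta(\Gamma/r^4)$ level-one stations. If $\Gamma<CD$, the term $\sqrt\Gamma/r$ already dominates the corresponding claimed bound, up to a constant.

We may thus assume $r\le C\sqrt\Gamma$ and $R\le C\Gamma$. By Assumption 4.2, every fixed polynomial in $N,\Gamma,r,d$ is at most $C^d$. Taking $A$ large makes $n/\lambda^d$ and $n'^2/\lambda^d$ exceed any such factor.

## C Proof of Theorem 4.4

Treat the output as a query in round $R+1$, and let $Q=K(R+1)$. A query *hits* a well if it lies in the well's support at the queried time. If it does not, that well has no effect on its answer.

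**A one-draw bound.** Suppose a well's center is $v+\alpha w$, where $\alpha\ge1/2$ and $w$ is independent of both $v$ and the query. If the possible values of $w$ are separated by at least eight radii, at most one of them produces a hit. During a move, one of the two endpoints always has coefficient at least $1/2$.

There is also a continuous version. At any time, the wells attached to a level-one station in III have total volume at most that of a ball of radius $CP_1$. The station is uniform in a ball of radius $rP_1/10$. If those wells translate with the station with coefficient at least $1/2$, a query independent of the station hits them with probability at most $(C/r)^p$.

**Instance I.** Define an ideal run whose answers in round $i$ ignore the lead from move $i+1$ onward. Its round-$i$ queries are independent of draws $i,i+1,\dots$. Each therefore hits the ignored part with probability at most $1/n$.

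The real and ideal runs agree until the first such hit. If $R+1<\rho_0/r$, success requires such a hit by Lemma B.2. Its probability is at most $Q/n<1/3$. Hence $R+1\ge c\sqrt\Gamma/r$.

**Instance III.** Let $M$ be the number of level-one stations, and suppose $R+1\le M(r-1)$. Allot $r-1$ consecutive rounds to each station in order. In round $i$ of station $k$, the ideal answers ignore:

- the lead from move $i+1$ of that station's level-zero tour onward;
- every well created after that station's shards.

The shards of station $k$ are retained in full. The ideal queries in this round are independent of that tour's draws $i,i+1,\dots$, of $(a,b)$, and of all draws after step (e). As before, it suffices to bound the probability of hitting something ignored.

Before step (e), the one-draw bound applies to the ignored lead. Use a remaining level-zero draw, or the pair $(a,b)$. Given all shard trajectories, this pair selects one of $n'^2$ positions separated by at least $10\rho_0$.

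From the midpoint of the first move after step (e) onward, the bound applies to every ignored well using a later draw. For later level-one stations, use its continuous version. These cases together have probability at most $C\Gamma Q(C/r)^p$.

It remains to consider the lead during step (e) and the first half of the next move, or forever if no move follows. Condition on $b$ and on all draws after step (e). A query in this period *names* at most one pair $(a',u)$ such that it hits the lead when $a=a'$ and shard $a'$ has final draw $u$. This is because the corresponding starting positions are $10\rho_1$-separated.

From step (d) onward, shard $a'$ stays in $\mathbb B(o'+P_1a',P_1)$, and these balls are disjoint. A query *addresses* the shard if it lies in this ball during (d) or (e), or if it names a pair $(a',u)$. Each query addresses at most two shards.

Call a shard *overtaken* if, in some round $i$ of this station, a query either hits it from its $(i+1)$-st move in (d) onward, or names its final draw correctly.

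Fix a shard. In a second ideal run, also ignore that shard from move $i+1$ onward in round $i$. The two runs make the same queries up to and including the round in which it is first overtaken. In the second run, each addressing query overtakes it with probability at most $2/n'$. The probability that one of the first $\lfloor\sqrt Q\rfloor$ addressing queries overtakes it is therefore at most $2\sqrt Q/n'$.

In the first ideal run, at most $2\sqrt Q$ shards receive more than $\sqrt Q$ addressing queries. So the expected number of overtaken shards is at most $4\sqrt Q$. The index $a$ is uniform and independent of this set. A hit in the remaining period thus has probability at most $4\sqrt Q/n'$.

The total success probability is at most
$$C\Gamma Q(C/r)^p+4M\sqrt Q/n'<1/3,$$
by Section B.3. Hence $R+1>M(r-1)\ge c\Gamma/r^3$. ∎

## D Proof of Theorem 4.5

We cut the objective into pieces and give alternate pieces to two parties. Each party's pieces are hidden among decoys that almost cancel in the average.

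### D.1 Pieces and Conflicts

Use instance I or II. Number its moves $1,\dots,T$. Let $\theta_t$ be the pair of endpoints of move $t$, and let $\Theta_t$ be the finite set of its possible values.

Cut the lead by a partition of unity in time, with transitions during the pauses before moves $2,\dots,T$. Attach each platform to the move that arrives at its station. This gives
$$f=f_0+\sum_{t=1}^T\phi_{t,\theta_t}.$$
The cutoffs preserve the Hessian bounds because each pause lasts at least the lead's radius. At any time, at most two indices carry a part of the lead, and at most one index per level carries a platform.

Two elements of $\Theta_t$ *conflict* if, at some time during the move, their centers are within twice the lead's radius. Let $\chi_t$ be the largest number of elements conflicting with a given one, counting itself.

**Lemma D.1 (Spread).** Nonconflicting pieces with the same index have disjoint supports. For $t\ge2$ and every $\theta\in\Theta_t$,
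$$\chi_t\Pr(\theta_t=\theta\mid\theta_1,\dots,\theta_{t-2})\le Cr^2/n.$$

*Proof.* Distinct possible endpoints of a move are separated by at least nine times the largest radius subsequently used there by that piece. Nonconflicting pieces have distinct endpoints. They are therefore disjoint after the move, as well as before and during it.

Pieces in different enclosing platforms cannot conflict. Within one enclosing platform, or at the top level, let $W,W'$ be the possible starts and ends. Both sets are $10\rho$-separated, where $\rho$ is the radius during the move. Their diameters are at most $r^2\rho$.

Discretize the completed fraction $\alpha$ of the move into $Cr^2$ values. A conflict implies distance at most $2.4\rho$ at one of them. For $\alpha\ge1/2$, each start admits at most one such end. For $\alpha\le1/2$, each end admits at most one such start. Hence
$$\chi_t\le Cr^2\max\{|W|,|W'|\}.$$

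Given earlier draws, $\theta_t$ determines all draws made for moves $t-1$ and $t$. For a step-5 move and the move following it, there are three such draws and the maximum above is $n^2$. For every other move with $t\ge2$, there are two draws and the maximum is $n$. ∎

### D.2 A Round Reveals One Piece

Put $\mu_t=\log(1000T\chi_t)$ and $\mu=\max_t\mu_t$. By Lemma D.1 and Section B.3, for $t\ge2$,
$$e^{\mu_t}\Pr(\theta_t=\theta\mid\theta_1,\dots,\theta_{t-2})\le\beta:=CTr^2/n\le1/T.\tag{5}$$

Let $\xi$ have independent exponential coordinates of mean one, indexed by the disjoint union of the $\Theta_t$. With $\mathbf e_\theta$ denoting a coordinate vector, define
$$X_1=\xi+\sum_{t\text{ odd}}\mu_t\mathbf e_{\theta_t},\qquad X_2=\xi+\sum_{t\text{ even}}\mu_t\mathbf e_{\theta_t}.$$
Party 1 *owns* the odd indices and party 2 the even ones. Party $i$ receives $X_i+\eta g_i$, where $g_1,g_2$ are independent standard Gaussian vectors.

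**Lemma D.2 (Simulation).** Consider a deterministic two-party protocol with $R$ simultaneous rounds and $V$ bits in total. There is a random transcript, generated from only $\xi$ and $\theta_1,\dots,\theta_R$, whose joint law with $(\theta_t)_{t\le T}$ is within total variation
$$\frac1{100}+\frac{CR^2T\mu}{\eta}\sqrt{\beta V\log(100V)}\tag{6}$$
of the true joint law.

*Proof.* **Smoothing the messages.** Flip each transmitted bit independently with probability $1/(100V)$. This changes the law by at most $1/100$. Regard the flips and $g_i$ as private randomness.

For a partial transcript $\pi$, let $a_i(\pi;x)$ be the probability that party $i$ produces its own messages in $\pi$ when $X_i=x$ and the other messages are supplied. Then $a_i\ge(100V)^{-V}$.

Gaussian differentiation gives $\nabla\log a_i=\mathbb E_\nu[g_i]/\eta$, where $\nu$ is the conditional law of $g_i$. Its density relative to the standard Gaussian is at most $1/a_i$. For a unit vector $u$ and $s>0$, Jensen's inequality gives
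$$s\,\mathbb E_\nu\langle u,g_i\rangle\le\log(1/a_i)+s^2/2.$$
Optimizing over $s$ yields
$$\|\nabla\log a_i\|\le U:=\eta^{-1}\sqrt{2V\log(100V)}.$$

Given $X_1,X_2$ and the past, the next two messages are independent. Their laws $\kappa_i(\cdot\mid\pi,X_i)$ are ratios of successive factors $a_i$. Hence $\|\nabla\log\kappa_i\|\le2U$ everywhere.

**The ideal transcript.** In round $k$, use these same kernels, but remove from $X_i$ all shifts with index greater than $k$. By sequential coupling, the total variation between the two transcripts is at most the sum of the expected one-message discrepancies, evaluated at ideal histories.

Fix a round $k$ and a party $i$. Condition on $\theta_1,\dots,\theta_{k-1}$, and also on $\theta_k$ if $i$ owns it. Let $I$ be the set of its indices greater than $k$, and put $\Lambda=\sum_{t\in I}\mu_t\mathbf e_{\theta_t}$.

Let $\mathcal P_z$ be the joint law of the first $k-1$ ideal rounds and party $i$'s next ideal message when $\xi=z$. Under our conditioning, this is a fixed function of $z$, with $\|\nabla\log\mathcal P_z\|\le4RU$. The true kernel is the ideal kernel evaluated at $\xi+\Lambda$. By the triangle inequality and marginalization, the expected discrepancy is at most
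$$\mathbb E\|\mathcal P_{\xi+\Lambda}-\mathcal P_\xi\|_1\le\sum_{t\in I}\mu_t\int_0^1\mathbb E\,G_{\theta_t}(\xi+\alpha\Lambda)\,d\alpha.\tag{7}$$
Here $G_v(z)=\|\partial_v\mathcal P_z\|_1$, so $\|G(z)\|_2\le4RU$.

**The shifts are hidden.** Given the path $\theta$, the density of $\xi+\alpha\Lambda$ relative to the law of $\xi$ is
$$\ell_\theta(z)=\prod_{u\in I}e^{\alpha\mu_u}\mathbf 1\{z_{\theta_u}\ge\alpha\mu_u\}.$$
For $v\in\Theta_t$, set $W_v(z)=\mathbb E_\theta[\mathbf 1\{\theta_t=v\}\ell_\theta(z)]$. With a conditionally independent copy $\theta'$,
$$\sum_v\mathbb E\,W_v(\xi)^2=\mathbb E\Big[\mathbf 1\{\theta_t=\theta'_t\}\prod_{u\in I}e^{\alpha\mu_u\mathbf 1\{\theta_u=\theta'_u\}}\Big]\le\beta(1+\beta)^T\le e\beta.$$
For the first inequality, fix $\theta'$ and integrate the indices of $I$ in decreasing order. At index $u$, the remaining factors and all conditioned variables have indices at most $u-2$, so (5) applies.

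Cauchy–Schwarz now gives
$$\mathbb E\,G_{\theta_t}(\xi+\alpha\Lambda)=\mathbb E\sum_vG_v(\xi)W_v(\xi)\le4RU\sqrt{e\beta}.$$
Substitute this into (7), and sum over rounds and parties. ∎

### D.3 The Client Objectives

For $\theta\in\Theta_t$, define $A_\theta(x)$ by clipping
$$x_\theta-\max\Big\{\mu_t-2,\ \max_{\theta'\ne\theta\text{ conflicting with }\theta}x_{\theta'}\Big\}$$
to $[0,1]$. This function is $2$-Lipschitz in the maximum norm. Two distinct conflicting elements cannot both have positive amplitude. Set
$$f_i=f_0+2\sum_t(-1)^{t+i}\sum_{\theta\in\Theta_t}A_\theta(X_i+\eta g_i)\,\phi_{t,\theta},\qquad i=1,2.$$
For each $t$, the pieces that appear have disjoint supports. Section D.1 and (4) show that both $f_i$ are $C$-smooth for every input.

With probability at least $1-e^2/1000$, for every $t$, all coordinates of $\xi$ conflicting with $\theta_t$ are at most $\mu_t-2$. This includes the coordinate $\theta_t$ itself. On this event, adding $\mu_t\mathbf e_{\theta_t}$ changes the amplitude of $\theta_t$ from $0$ to $1$ and changes no other amplitude. Without the Gaussian noise, we would then have $(f_1+f_2)/2=f$ exactly.

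There are at most $Tn^{2T}$ coordinates. With probability at least $0.99$, both Gaussian vectors have maximum norm at most $C\sqrt{T\log n}$. Each piece has value and gradient bounded by $C\tau_*$. At any point, at most two pieces per index and party contribute to the change caused by the noise. Taking
$$\eta=\frac{c\,\delta}{T\tau_*\sqrt{T\log n}}$$
therefore changes the average objective and its gradient by at most $\delta/8$ everywhere.

Thus, with probability at least $0.98$, the average has gap at most $C\tau_*$, and any point with gradient norm at most $\delta/4$ identifies the endpoint of move $T$.

Give $\lceil N/2\rceil$ clients the function $Nf_1/(2\lceil N/2\rceil)$, and the others $Nf_2/(2\lfloor N/2\rfloor)$. The average is $(f_1+f_2)/2$, and smoothness grows by at most $3/2$. Fixing the shared randomness of a correct protocol gives a deterministic two-party protocol with $V=NBR$ bits. It identifies the final endpoint with probability at least $0.64$.

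Suppose $R<T$. The ideal transcript of Lemma D.2 is independent of the last draw, so it identifies that endpoint with probability at most $1/n$. The second term of (6) is at most $(N\Gamma d)^C\sqrt{B/n}$, which is below $1/10$ by Section B.3. This is a contradiction, so $R\ge T$.

Instance I has $T=\Omega(\sqrt\Gamma/\lambda)$, and instance II has $T=\Omega(\Gamma/\lambda^{7/2})$. Together with the remaining cases in Section B.3, this proves Theorem 4.5. ∎
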